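# The Exact Stability Rate of Vectorial Phase Retrieval for Pulses with Power-Law Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vectorial phase retrieval recovers two signals from the spectral amplitudes of each signal and of two interferences. We determine its sensitivity to noise for continuous-time pulses with a known support $[0,\tau]$, at frequency spacing below $\pi/\tau$. Suppose that the pulse is smooth inside its support, behaves like $t^{s_0}$ and $(\tau-t)^{s_1}$ at the two ends, and satisfies two generic nondegeneracy conditions. Put $r_i=s_i+1/2>0$. We prove that an amplitude error of $\ell^2$ norm $\varepsilon$ causes a worst-case reconstruction error of exact order

$$\varepsilon^{\min(r_0,r_1,2)/\max(r_0,r_1)},$$

with explicit logarithmic factors in borderline cases. Thus pulses with two jump edges or two linear edges are recovered with Lipschitz stability, although the problem is infinite dimensional. Smoother or unequal edges force a loss on every method. A convex program attains the optimal rate without knowing $s_0$ or $s_1$.

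**Index Terms**—Convex relaxation, Hölder stability, lower bounds, Paley–Wiener space, vectorial phase retrieval.

## I. INTRODUCTION AND MAIN RESULTS

A spectrometer records the amplitude of the Fourier transform of a pulse and discards its phase. In one dimension, a finite duration does not make up for this loss. Raz, Dudovich and Nadler [1], following [2], showed that a second, equally unknown signal does. In their *vectorial phase retrieval* (VPR) one measures $|F_1|$, $|F_2|$, $|F_1+F_2|$ and $|F_1+\mathbf iF_2|$. For discrete signals whose $z$-transforms have no common root, they proved that the solution is unique and can be found from linear equations.

Stability to noise was left open in [1]. The simulations there suggest that it depends strongly on the shape of the pulse. Without noise, a strictly supported signal is recovered with a squared error of $10^{-26}$. A smoothly decaying signal leaves a residual of about $10^{-9}$, and yet has a squared error of $4\cdot10^{-4}$.

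The physical model in [1] is a continuous-time pulse, which is then replaced by a vector. In this paper we keep the continuous pulse and ask which stability guarantees are possible.

*1) Main Results:* We consider pairs

$$f(t)=t^{s_0}(\tau-t)^{s_1}\varphi(t),\qquad 0<t<\tau,$$

where $\varphi$ is smooth and $\mathbb C^2$-valued, the vectors $\varphi(0),\varphi(\tau)$ are linearly independent, and $F_1,F_2$ have no common zero. The support is known, and the frequency spacing is below $\pi/\tau$. Competing solutions may be any square integrable pairs with this support. Our contributions are the following.

1. *The exact rate.* For all $s_0,s_1>-1/2$ we find the worst-case error, up to constants depending on $f$ (Theorem 2). For equal orders $s>3/2$ it is $\varepsilon^{4/(2s+1)}$. With one jump edge and one linear edge it is $\varepsilon^{1/3}$, although two edges of either kind give $\varepsilon$.
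2. *A general obstruction.* Let $f\neq0$ be any pair that vanishes to order $s>3/2$ at one end. A perturbation of size $\varepsilon$ creates two pairs with identical data, whose distance is at least of order $\varepsilon^{4/(2s+1)}$. If $f$ is continuous and is sampled on a grid of $n$ points, the Lipschitz constant of the discrete problem of [1] is at least of order $n^{s-3/2}$ (Theorem 3).
3. *An optimal convex method.* In continuous time, the linear equations of [1] have spurious solutions exactly when both orders exceed $1/2$ (Theorem 1). A lifted convex program attains the optimal rate for all orders (Theorem 4).

The lower bound comes from a common root that can be planted cheaply at a large complex frequency. Reflecting this root chirps the whole pulse. The upper bound shows that no perturbation does more damage, apart from logarithmic factors in two cases.

*2) Related Works:* Semidefinite programs for discrete VPR were shown to be exact in [3], [4]. The closest stability result is that of Walk and Hassibi [5]. For real discrete signals they prove a Lipschitz bound whose constant depends on the dimension, the separation of the roots, and the first and last coefficients. Flamant *et al.* [6] refine the uniqueness theorem of [1] and compute the finite-dimensional Cramér–Rao bound. These results do not give a rate for a continuous pulse.

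In infinite dimensions, phase retrieval is never uniformly stable [7], and local Lipschitz stability fails on a dense set of signals [8]. Steinerberger [9] gives estimates for the Fourier transform that contain further terms besides the amplitude error. For the short-time Fourier transform, local Lipschitz stability at particular signals, such as the Gaussian, was proved in [10]. That soft edges make Fourier phase retrieval harder was observed by Fienup [11], and studied for discretized images by Barnett *et al.* [12]. We are not aware of an earlier result that gives the rate as a function of the edge orders.

Several of our tools are borrowed. Reflection of zeros goes back to [13], [14], and reflection of a common zero is the nonuniqueness argument of [1]. The map $G\mapsto G_1F_2-G_2F_1$ is a continuous version of the Sylvester matrix, in the spirit of [15]. Our convex program is a lifting of the kind introduced in [16], [17].

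Section II fixes the setup. Section III treats exact data, Section IV noisy data, and Section V the algorithm. Section VI is a discussion. Proofs are in the appendices.

## II. PROBLEM SETUP

*Notations:* For $v,v'\in\mathbb C^2$ let $v\cdot v'=v_1v_1'+v_2v_2'$ and $v\wedge v'=v_1v_2'-v_2v_1'$. We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $*$ for the adjoint, and $\langle z\rangle=(1+|z|^2)^{1/2}$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $f$ and $\tau$, but not on the noise level.

*1) Spectral Measurements:* We scale time so that the measured frequencies are the integers, and assume throughout that $0<\tau<\pi$. This is the strict form of the sampling condition of [1]. Let $H=L^2([0,\tau];\mathbb C^2)$. For $g\in H$ put

$$G(z)=\int g(t)e^{-\mathbf izt}dt,\qquad \|g\|^2=\sum_{j\in\mathbb Z}|G(j)|^2=2\pi\int|g|^2 .$$

The data of $g$ form the sequence $Mg=(M(G(j)))_{j\in\mathbb Z}\in\ell^2$, where

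$$M(v)=(|v_1|,\ |v_2|,\ |v_1+v_2|,\ |v_1+\mathbf iv_2|).$$

Noisy data are a sequence $y$ with $\|y-Mf\|\le\varepsilon$. If only finitely many frequencies are measured, the remaining $y_j$ are set to zero and contribute to $\varepsilon$.

*2) Trivial Ambiguities:* A global phase and a circular shift do not count as errors. Accordingly we use the pseudometric

$$d(f,g)=d(F,G)=\min_{\theta,\xi\in\mathbb R}\Big(\sum_j|G(j)-e^{\mathbf i(\theta+\xi j)}F(j)|^2\Big)^{1/2},$$

which is defined for any two sequences in $\ell^2$.

*3) Worst-Case Error:* The quantity we study is

$$\mathcal E_f(\varepsilon)=\sup\{d(f,g):\ g\in H,\ \|Mg-Mf\|\le\varepsilon\}. \tag{1}$$

For each such $g$, the sequence $Mg$ is admissible data for both $f$ and $g$. Hence no method can guarantee an error below $\mathcal E_f(\varepsilon)/2$ for all of these signals.

## III. VECTORIAL PHASE RETRIEVAL IN CONTINUOUS TIME

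Our assumptions on the true pair are as follows.

1. $f(t)=t^{s_0}(\tau-t)^{s_1}\varphi(t)$ on $(0,\tau)$, with $s_0,s_1>-1/2$ and $\varphi\in C^\infty([0,\tau];\mathbb C^2)$. If $s_0=s_1=0$, it suffices that $\varphi$ be absolutely continuous.
2. $\varphi(0)\wedge\varphi(\tau)\ne0$.
3. $F_1$ and $F_2$ have no common zero in $\mathbb C$.

We put $r_i=s_i+1/2$ and $m_i=s_i+1$. The subscripts $-$ and $+$ denote the smaller and the larger of the two values.

*Remarks:*

i) Assumption 3 is the spectral independence of [1]. Assumption 2 says that the pulse begins and ends in different polarization states. It plays the role of spectral independence at $z=\infty$.

ii) The choice $\varphi(t)=(1,t)$ satisfies the assumptions for all $s_0,s_1$. Indeed, here $F=(K,\mathbf iK')$, where $K(z)$ is a positive multiple of ${}_1F_1(m_0;m_0+m_1;-\mathbf i\tau z)$. We have $K(0)\neq0$, and Kummer's differential equation excludes a double zero elsewhere.

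iii) The assumptions are generic. For any $\varphi$ as in Assumption 1, the function $\varphi+c+c't$ satisfies all three for almost every $(c,c')\in\mathbb C^2\times\mathbb C^2$. For Assumption 2 this is clear. For Assumption 3, Remark ii) shows that the solutions $(z,c,c')$ of $F(z)+cK(z)+\mathbf ic'K'(z)=0$ form a complex manifold of dimension three. Its projection to $\mathbb C^4$ has measure zero.

The relaxation in [1] keeps the support and interference constraints and drops the constraints on the moduli. Its continuous counterpart is the linear system

$$g\in H,\qquad G(j)\wedge F(j)=0\quad\text{for all }j\in\mathbb Z. \tag{2}$$

In the discrete case the only solutions are the multiples of $f$ [1, Theorem 2]. In continuous time this depends on the edges.

**Theorem 1:** Under Assumptions 1–3, the solutions of (2) are the linear combinations of the derivatives $f^{(k)}$ with $0\le k<r_-$. In particular, (2) determines $f$ up to a scalar if and only if $\min(s_0,s_1)\le1/2$. In all cases, $g\in H$ and $Mg=Mf$ imply $g=e^{\mathbf i\theta}f$.

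*Remark:* If $r_->2$, the pair $f+\mathbf i\beta f''$ with real $\beta$ belongs to $H$ and has transform $(1-\mathbf i\beta\omega^2)F$. The derivative of every measured amplitude with respect to $\beta$ vanishes at $\beta=0$. Thus a chirp is invisible to first order.

## IV. STABILITY IN THE PRESENCE OF NOISE

### A. The Exact Rate

Call the orders *critical* if $r_0=r_1\in\{1,2\}$. Define

$$\alpha=\frac{\min(r_-,2)}{r_+},\qquad
\Phi(\varepsilon)=\begin{cases}\varepsilon\log(1/\varepsilon)&\text{for critical orders},\\ \varepsilon^\alpha\sqrt{\log(1/\varepsilon)}&\text{if }r_-=2<r_+,\\ \varepsilon^\alpha&\text{otherwise}.\end{cases} \tag{3}$$

**Theorem 2:** Under Assumptions 1–3, $\mathcal E_f(\varepsilon)\asymp\Phi(\varepsilon)$ for all sufficiently small $\varepsilon$.

In particular, VPR is Lipschitz stable at such a pair if and only if $s_0=s_1<3/2$ and $s_0\ne1/2$. Some examples follow.

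| $(s_0,s_1)$ | $(0,0)$ | $(\frac12,\frac12)$ | $(1,1)$ | $(\frac32,\frac32)$ | $(2,2)$ | $(4,4)$ | $(0,1)$ | $(0,2)$ |
|---|---|---|---|---|---|---|---|---|
| Error | $\varepsilon$ | $\varepsilon\log\frac1\varepsilon$ | $\varepsilon$ | $\varepsilon\log\frac1\varepsilon$ | $\varepsilon^{4/5}$ | $\varepsilon^{4/9}$ | $\varepsilon^{1/3}$ | $\varepsilon^{1/5}$ |

### B. A Lower Bound for Arbitrary Pulses

The next result uses none of Assumptions 1–3, and it also covers the discrete problem of [1]. In that problem, signals are defined at the points $t_k=kh\in[0,\tau]$, where $h=2\pi/n$. The transform is $G(z)=h\sum_kg(t_k)e^{-\mathbf izt_k}$, and sums over $j$ run over $-n/2<j\le n/2$.

**Theorem 3:** Let $f\in H$ be nonzero, with $|f(t)|\lesssim(\tau-t)^s$ near $\tau$ for some $s>3/2$. Put $r=s+1/2$.

(a) For all small $\varepsilon$ there are $g,\tilde g\in H$ and a scalar function $U$, with $|U|=1$ on $\mathbb R$, such that

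$$\|g-f\|\le\varepsilon,\qquad \tilde G=UG,\qquad d(g,\tilde g)\gtrsim\varepsilon^{2/r}.$$

Consequently $\mathcal E_f(\varepsilon)\gtrsim\varepsilon^{2/r}$.

(b) If $f$ is continuous on $[0,\tau]$, the same holds for its samples in the discrete problem, for large $n$ and $Cn^{-r}\le\varepsilon\le c$. All constants are independent of $n$. Hence, if $d(f,g)\le K_n\|Mg-Mf\|$ for all discrete pairs $g$, then $K_n\gtrsim n^{s-3/2}$.

*Remark:* Since $U$ is common to both components, no additional interference or frequency distinguishes $g$ from $\tilde g$. If $f$ vanishes to infinite order at $\tau$, then no Hölder estimate holds at $f$, and in (b) the constant $K_n$ grows faster than every power of $n$.

## V. AN ALGORITHM THAT ATTAINS THE RATE

### A. A Convex Functional

The four amplitudes at frequency $j$ give an estimate $Y_j\in\mathbb C^2$ of $F(j)$, up to a phase. A natural misfit of $g\in H$ is then $\sum_j\min_\theta|G(j)-e^{\mathbf i\theta}Y_j|^2$.

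To make this convex, replace $gg^*$ by a positive semidefinite trace class operator $X$ on $H$. Let $E_jg=G(j)$ and $X_j=E_jXE_j^*$, and put

$$Q(X)=\sum_j\Big(\operatorname{tr}X_j+|Y_j|^2-2\sqrt{Y_j^*X_jY_j}\Big). \tag{4}$$

Every summand is convex and nonnegative, and $Q(gg^*)$ is the misfit above.

**TABLE I: CONVEX ALGORITHM FOR VPR**

> **Input:** the data $y$ and the support length $\tau$.
>
> 1. For each $j$, let $Y_j$ minimize $|M(v)-y_j|$ over $v\in\mathbb C^2$.
> 2. Minimize $Q(X)$ over $X\succeq0$.
> 3. Put $\hat f=XE_0^*Y_0\big/\sqrt{Y_0^*X_0Y_0}$.
>
> **Output:** $\hat f$.

Step 3 fixes the phase at one frequency, as is done in [1].

**Theorem 4:** Under Assumptions 1–3, if $\|y-Mf\|\le\varepsilon$ and $\varepsilon$ is small, then $\hat f$ is well defined and $d(f,\hat f)\lesssim\Phi(\varepsilon)$. The same holds if Step 2 returns any $X\succeq0$ with $Q(X)\le C\varepsilon^2$, for a fixed constant $C$.

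By the last statement, $X$ may be restricted to any finite-dimensional subspace of $H$ that approximates $f$ within $\varepsilon$. With finitely many measured frequencies, Step 2 is then a finite convex program.

### B. Random Noise

Consider the background noise model of [1], without shot noise. An independent $\mathcal{CN}(0,\sigma^2)$ variable is added to each of the four fields at each frequency, before its modulus is recorded.

**Corollary 1:** Let Assumptions 1–3 hold and let $\sigma\to0$.

(a) There is a pair $g\in H$, depending on $\sigma$, with the following property. Every estimator, even one that uses all frequencies, has error $\gtrsim\Phi(\sigma)$ with probability at least $1/4$ when the true pair is one of $f$ and $g$.

(b) Applied to the frequencies $|j|\le\sigma^{-2/(2r_-+1)}$, the algorithm recovers $f$ with error $\lesssim\Phi(\sigma^{2r_-/(2r_-+1)})$, with probability tending to one.

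Unlike the bounds in Theorem 2, these two bounds do not match.

## VI. SUMMARY AND DISCUSSION

For generic pulses with power-law edges and known support, the worst-case error of VPR is given by (3). The smoother edge sets a frequency $\Omega=\varepsilon^{-1/r_+}$, beyond which the data no longer control the common phase. This loses the part of the signal above $\Omega$, whose norm is $\Omega^{-r_-}$. It also leaves a chirp of size $\Omega^{-2}$ undetermined at low frequencies. A linear phase is a trivial ambiguity, which explains the number 2 in the exponent.

Three questions remain open here. The first is the rate when $\varphi(0)$ and $\varphi(\tau)$ are parallel. The second is the exact rate under random noise. The third is an explicit bound on the constants in terms of $f$.

## APPENDIX I: AUXILIARY LEMMAS

The first two lemmas are standard. We include their short proofs.

**Lemma 1:** For $v,v'\in\mathbb C^2$,
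$$\min_\theta|v-e^{\mathbf i\theta}v'|\lesssim|M(v)-M(v')|\le3|v-v'|.$$

*Proof:* The right inequality follows from the triangle inequality. For the left one, choose the phase of $v'$ so that $x=v^*v'\ge0$, and put $S=|v|^2+|v'|^2$. The matrix $vv^*$ is a linear function of the squared entries of $M(v)$. Hence $|vv^*-v'v'^*|^2\lesssim S|M(v)-M(v')|^2$. On the other hand,

$$|vv^*-v'v'^*|^2=|v|^4+|v'|^4-2x^2\ge\tfrac12(S-2x)(S+2x)\ge\tfrac12S|v-v'|^2.\qquad\blacksquare$$

**Lemma 2:** Let $V$ be the transform of a distribution supported in a closed interval $I$ of length less than $2\pi$. Let $v>0$ satisfy $v(x)\le C\langle x-x'\rangle^Nv(x')$ for all real $x,x'$. Then $\|vV\|_{L^2(\mathbb R)}\asymp\|vV\|_{\ell^2(\mathbb Z)}$, with constants depending only on $I$, $C$ and $N$.

*Proof:* Take a smooth function that equals 1 near $I$ and is supported in an open interval of length $2\pi$. Let $\Psi$ be its transform. Multiplying the periodized distribution, or the distribution itself, by this function gives

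$$V(\omega)=\frac1{2\pi}\sum_jV(j)\Psi(\omega-j),\qquad V(j)=\frac1{2\pi}\int V(\omega)\Psi(j-\omega)\,d\omega .$$

Since $\Psi$ decays faster than every power, Schur's test gives both inequalities. ∎

**Lemma 3:** Under Assumptions 1–3,

$$|F(\omega)|\asymp\langle\omega\rangle^{-m_-}\qquad(\omega\in\mathbb R). \tag{5}$$

Moreover, there are $\mathbb C^2$-valued functions $B^0$ on $\Im z\le0$ and $B^1$ on $\Im z\ge0$, continuous there and analytic in the interior, such that

$$B^0(z)\cdot F(z)=1,\qquad e^{\mathbf iz\tau}B^1(z)\cdot F(z)=1,\qquad|B^i(z)|\lesssim\langle z\rangle^{m_i}. \tag{6}$$

*Proof:* Suppose first that $\varphi$ is smooth. With a smooth cutoff, write $f=f^L+f^R$, where $f^L$ vanishes near $\tau$ and $f^R$ vanishes near $0$. Then $f^L(t)=t^{s_0}e^{-t}\psi(t)$ for $t>0$, where $\psi$ is smooth on $[0,\infty)$ and has bounded support.

Replace $\psi$ by its Taylor polynomial at $0$ of degree $N-1$. The resulting error in $f^L$ is supported in $[0,\infty)$ and has $N$ integrable derivatives on $\mathbb R$. Its transform is therefore $O(\langle z\rangle^{-N})$ for $\Im z\le0$. The transform of $t^{m-1}e^{-t}1_{t>0}$ is $\Gamma(m)(1+\mathbf iz)^{-m}$. Treating $f^R$ in the same way, we obtain for every integer $K\geq1$

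$$F^L(z)=(1+\mathbf iz)^{-m_0}\Big[\sum_{k<K}a_k(1+\mathbf iz)^{-k}+O(\langle z\rangle^{-K})\Big],\qquad\Im z\le0,$$

$$e^{\mathbf iz\tau}F^R(z)=(1-\mathbf iz)^{-m_1}\Big[\sum_{k<K}b_k(1-\mathbf iz)^{-k}+O(\langle z\rangle^{-K})\Big],\qquad\Im z\ge0.$$

Here $a_0$ and $b_0$ are positive multiples of $\varphi(0)$ and $\varphi(\tau)$. Their independence gives (5) for large $|\omega|$. Assumption 3 gives (5) on bounded sets.

Next we cancel the contribution of the right edge. Fix $K>m_0$ and put $\zeta=(1+\mathbf iz)^{-1}$. Then $(1-\mathbf iz)^{-1}=\zeta/(2\zeta-1)$. Expanding in $\zeta$, we find a $\mathbb C^2$-valued polynomial $P$, with $P(0)=b_0$, such that on the real line

$$P(\zeta)=\sum_{k<K}b_k(1-\mathbf iz)^{-k}+O(\langle z\rangle^{-K}).$$

Thus $(1+\mathbf iz)^KP(\zeta)\wedge F^R(z)$ is bounded on $\mathbb R$. It is analytic and of polynomial growth in the lower half-plane, so it is bounded there by the Phragmén–Lindelöf principle. It follows that

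$$\chi(z):=(1+\mathbf iz)^{m_0}P(\zeta)\wedge F(z)\longrightarrow b_0\wedge a_0\ne0\qquad(z\to\infty,\ \Im z\le0). \tag{7}$$

Suppose instead that $s_0=s_1=0$ and $\varphi$ is absolutely continuous. Integration by parts and the Riemann–Lebesgue lemma give
$$(1+\mathbf iz)F(z)=\varphi(0)-e^{-\mathbf iz\tau}\varphi(\tau)+o(1)\qquad(z\to\infty,\ \Im z\le0).$$
This yields (5), and also (7) with $a_0=\varphi(0)$ and $P=b_0=\varphi(\tau)$.

Let $\mathcal A$ be the algebra of analytic functions on the lower half-plane that extend continuously to its boundary and to $\infty$. It is conformally equivalent to the disc algebra. In that algebra, finitely many functions without a common zero in the closed disc generate the unit ideal [18, Theorem 18.18]. By (7) and Assumption 3, this applies to $\chi,F_1,F_2$. Hence $c_0\chi+c_1F_1+c_2F_2=1$ for some $c_i\in\mathcal A$, and we take

$$B^0=c_0(1+\mathbf iz)^{m_0}(-P_2(\zeta),P_1(\zeta))+(c_1,c_2).$$

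To obtain $B^1$, apply this result to $f(\tau-t)$, whose transform is $e^{-\mathbf iz\tau}F(-z)$. ∎

## APPENDIX II: THE LINEAR EQUATIONS

Call a function on $\mathbb R$ *causal* if it is the transform of a tempered distribution supported in $[0,\infty)$. Call it *anticausal* if the support lies in $(-\infty,0]$. A function with both properties is a polynomial.

For $g\in H$ define

$$W=G\wedge F,\qquad h_0=B^0\cdot G,\qquad h_1=e^{\mathbf iz\tau}B^1\cdot G.$$

The function $h_0$ is analytic and of polynomial growth in the lower half-plane, so it is causal by the Paley–Wiener theorem. Likewise, $h_1$ is anticausal.

Whenever $B\cdot F=1$, we have the identity $G-(B\cdot G)F=(B_2,-B_1)W$. Therefore (6) gives, on the real line,

$$|G-h_iF|\lesssim\langle\omega\rangle^{m_+}|W|,\qquad i=0,1. \tag{8}$$

Finally, $W$ is the transform of a function supported in $[0,2\tau]$, and $2\tau<2\pi$. By Lemma 2,

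$$\|\langle\omega\rangle^{m_-}W\|_{L^2}\lesssim R(g):=\Big(\sum_j\langle j\rangle^{2m_-}|G(j)\wedge F(j)|^2\Big)^{1/2}. \tag{9}$$

*Proof of Theorem 1:* If $g$ solves (2), then $W=0$ by (9). By (8), $h_0=h_1$. This function is therefore a polynomial $p$, and $G=pF$. By (5), $pF\in L^2$ if and only if $\deg p<r_-$. Conversely, every such $pF$ is the transform of a solution of (2).

If $Mg=Mf$, then Lemma 1 shows that $g$ solves (2) and that $|p(j)|=1$ for all $j$. Hence $p$ is a unimodular constant. ∎

We need a quantitative form of this argument. For $\Omega\ge1$ and $0\le\gamma\le1/4$ put

$$w(\omega)=\langle\omega\rangle^{-m_+}\min\Big(\frac{\langle\omega\rangle}\Omega,\frac\Omega{\langle\omega\rangle}\Big)^{\gamma},\qquad A=\max_\pm\frac1{\operatorname{dist}(r_+\pm\gamma,\mathbb Z)}. \tag{10}$$

The parameter $\gamma$ is needed only when $r_+$ is an integer.

**Lemma 4:** Let Assumptions 1–3 hold and let $A<\infty$. For every $g\in H$ there is a polynomial $p$ of degree less than $r_++\gamma$ such that

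$$\sum_j\langle j\rangle^{2m_-}w(j)^2|G(j)-p(j)F(j)|^2\lesssim A^2R(g)^2 .$$

The constant does not depend on $g$, $\Omega$ or $\gamma$.

*Proof:* We first prove a splitting property. Let $\mu>0$ with $\mu-\frac12\notin\mathbb Z$. We claim that every $J$ with $\langle\omega\rangle^{-\mu}J\in L^2$ is the sum of a causal $J_0$ and an anticausal $J_1$ satisfying

$$\|\langle\omega\rangle^{-\mu}J_i\|_{L^2}\lesssim\frac{\|\langle\omega\rangle^{-\mu}J\|_{L^2}}{\operatorname{dist}(\mu-\frac12,\mathbb Z)}. \tag{11}$$

By [19], the norm of the Hilbert transform on $L^2(v)$ is at most an absolute constant times
$$[v]=\sup_I\Big(\frac1{|I|}\int_Iv\Big)\Big(\frac1{|I|}\int_Iv^{-1}\Big),$$
where $I$ ranges over intervals. The same is then true of the Riesz projection $\Pi$ onto causal functions. Let $k$ be the integer nearest to $\mu$, and let $v=\langle\omega\rangle^{2(k-\mu)}$. Direct integration gives $[v]\lesssim(\frac12-|k-\mu|)^{-1}$. Thus

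$$J_0=(1+\mathbf i\omega)^k\,\Pi\big[(1+\mathbf i\omega)^{-k}J\big],\qquad J_1=J-J_0$$

satisfy (11). They are causal and anticausal respectively, since these properties are preserved by limits in $L^2(v)$ and by multiplication by polynomials.

Now take $J=h_0-h_1$. By (5), (8) and (9), $\|\langle\omega\rangle^{-m_+}J\|_{L^2}\lesssim R(g)$. Apply (11) to $J1_{\langle\omega\rangle\le\Omega}$ with $\mu=m_+-\gamma$, and to $J1_{\langle\omega\rangle>\Omega}$ with $\mu=m_++\gamma$. The right-hand sides are $\lesssim A\Omega^{\gamma}R(g)$ and $\lesssim A\Omega^{-\gamma}R(g)$ respectively. Since

$$w\le\Omega^{-\gamma}\langle\omega\rangle^{-m_++\gamma}\qquad\text{and}\qquad w\le\Omega^{\gamma}\langle\omega\rangle^{-m_+-\gamma},$$

adding the two splittings gives $J=J_0+J_1$ with $\|wJ_i\|_{L^2}\lesssim AR(g)$.

The function $p=h_0-J_0=h_1+J_1$ is both causal and anticausal, so it is a polynomial. By (6), $wh_0\in L^2$. Hence $wp\in L^2$, which forces $\deg p<r_++\gamma$.

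Since $G-pF=(G-h_0F)+J_0F$, the estimates (5), (8) and (9) give
$$\|\langle\omega\rangle^{m_-}w\,(G-pF)\|_{L^2}\lesssim AR(g).$$
The function $G-pF$ is the transform of a distribution supported in $[0,\tau]$. The weight $\langle\omega\rangle^{m_-}w$ satisfies the hypothesis of Lemma 2 uniformly in $\Omega$ and $\gamma$. That lemma completes the proof. ∎

## APPENDIX III: PROOF OF THE UPPER BOUNDS

By (5), for large $\Omega$,

$$\Lambda(\Omega):=\Big(\sum_{|j|\le\Omega}(j/\Omega)^4|F(j)|^2\Big)^{1/2}\asymp\begin{cases}\Omega^{-r_-}&r_-<2,\\ \Omega^{-2}\sqrt{\log\Omega}&r_-=2,\\ \Omega^{-2}&r_->2.\end{cases} \tag{12}$$

In particular, $\Lambda(\varepsilon^{-1/r_+})\asymp\Phi(\varepsilon)$ for noncritical orders.

*Proof of Theorem 4:*

*1) The minimizer.* By the choice of $Y_j$, we have $|M(Y_j)-M(F(j))|\le2|y_j-M(F(j))|$. Lemma 1 gives unimodular numbers $\lambda_j$ with

$$\sum_j|Y_j-\lambda_jF(j)|^2\lesssim\varepsilon^2.$$

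Hence $Q(ff^*)\lesssim\varepsilon^2$. The sublevel sets of $Q$ have bounded trace. Each summand of (4) is nonnegative and weak-$*$ continuous, so $Q$ is weak-$*$ lower semicontinuous. A minimizer therefore exists. From now on we use only that $Q(X)\lesssim\varepsilon^2$.

Write $X=\sum_\nu g_\nu g_\nu^*$ with $g_\nu\in H$. Let $\mathbf G(j)$ be the matrix with columns $G_\nu(j)$. The $j$th summand of (4) is the minimum of $|\mathbf G(j)-Y_jv|^2$ over unit row vectors $v$. Let $v_j$ attain this minimum, and put $u_j=\lambda_jv_j$. Then

$$\sum_j|\mathbf G(j)-F(j)u_j|^2\lesssim\varepsilon^2,\qquad|u_j|=1. \tag{13}$$

Since $F(0)\ne0$, the row $Y_0^*\mathbf G(0)$ is nonzero for small $\varepsilon$, and $v_0$ is its normalization. So $\hat f$ is well defined, and up to a global phase $\hat F(j)=\mathbf G(j)u_0^*$.

*2) The vectors $u_j$ are close to a polynomial.* Choose $\gamma$ as follows.

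- If $r_+\notin\mathbb Z$, let $\gamma=0$.
- If $r_+\in\mathbb Z$ and the orders are noncritical, let $\gamma=\min\{1/4,\ r_+-\min(r_-,2)\}$. This number is positive.
- For critical orders, let $\gamma=1/\log(1/\varepsilon)$.

Thus $A\asymp1$ in the first two cases, and $A=\log(1/\varepsilon)$ in the third. Put

$$\delta=A\varepsilon,\qquad\Omega=\delta^{-1/r_+}.$$

Since $F\wedge F=0$, (5) and (13) give $\sum_\nu R(g_\nu)^2\lesssim\varepsilon^2$. Apply Lemma 4 to each $g_\nu$, and collect the resulting polynomials in a row $p(\omega)=\sum_kp_k\omega^k$, of degree less than $r_++\gamma$. Combine the lemma with (5), (13) and the bound $\langle j\rangle^{m_-}w(j)\le1$. This gives

$$\sum_jw(j)^2e_j^2\lesssim\delta^2,\qquad\text{where }e_j=|p(j)-u_j|. \tag{14}$$

In particular the rows $p(j)$, and hence the rows $p_k$, are square summable.

*3) The coefficients are small.* As $N\to\infty$, the matrix with entries $N^{-1}\sum_{N\le j<2N}(j/N)^{k+l}$, where $0\le k,l\le r_++1$, tends to the positive definite matrix with entries $\int_1^2x^{k+l}dx$. Hence for large $N$,

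$$|p_k|^2N^{2k+1}\lesssim\sum_{N\le j<2N}|p(j)|^2\lesssim N+\sum_{N\le j<2N}e_j^2 .$$

Take $N=2^i\Omega$, multiply by $w(N)^2\asymp N^{-2r_+-1}4^{-i\gamma}$, and sum over $i\ge0$. By (14),

$$|p_k|^2\,\Omega^{2k-2r_+}\sum_{i\ge0}4^{-i(r_++\gamma-k)}\lesssim\Omega^{-2r_+}+\delta^2=2\Omega^{-2r_+}.$$

Therefore $|p_k|\lesssim\Omega^{-k}\sqrt{r_++\gamma-k}$. Consequently

$$\sum_{k\ge2}|p_k||j|^k\lesssim\kappa\,(j/\Omega)^2\qquad(|j|\le\Omega). \tag{15}$$

Here $\kappa=1$ for noncritical orders, $\kappa=0$ if $r_0=r_1=1$, and $\kappa=\sqrt\gamma$ if $r_0=r_1=2$.

*4) The linear term is a time shift.* Consider the scalar polynomial $q(\omega)=p(\omega)u_0^*=\sum_kq_k\omega^k$. It satisfies $|q_k|\le|p_k|$ and $|q(j)-u_ju_0^*|\le e_j$. In particular $|q_0-1|\le e_0$ and $|q(j)|\le1+e_j$. Put

$$\rho_j=e_0+e_j+e_{-j}+\sum_{k\ge2}|p_k||j|^k .$$

Evaluating $q$ at $\pm j$ gives $|1\pm q_1j|\le1+\rho_j$. Write $q_1=x+\mathbf i\xi$. Then $(1+|xj|)^2+\xi^2j^2\le(1+\rho_j)^2$, so

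$$|xj|\le\rho_j,\qquad\xi^2j^2\le2\rho_j+\rho_j^2.$$

Since $|e^{\mathbf ia}-1-\mathbf ia|\le\min(a^2/2,\,2|a|)$ for real $a$, it follows that $|1+q_1j-e^{\mathbf i\xi j}|\le5\rho_j$. Hence

$$|u_ju_0^*-e^{\mathbf i\xi j}|\le6\rho_j .$$

*5) Conclusion.* Use this bound for $|j|\le\Omega$, and the trivial bound 2 for $|j|>\Omega$. By (13) and (5),

$$d(f,\hat f)\lesssim\varepsilon+\Omega^{-r_-}+\Big(\sum_{|j|\le\Omega}\rho_j^2|F(j)|^2\Big)^{1/2}.$$

For $|j|\le\Omega$ we have

$$|F(j)|/w(j)\lesssim\langle j\rangle^{r_+-r_-}(\Omega/\langle j\rangle)^\gamma\lesssim\Omega^{r_+-r_-}+\Omega^\gamma.$$

By (14), the terms $e_0$, $e_j$ and $e_{-j}$ therefore contribute $\lesssim\Omega^{-r_-}+\delta\Omega^\gamma$. Together with (15), this gives

$$d(f,\hat f)\lesssim\Omega^{-r_-}+\Omega^{\gamma-r_+}+\kappa\Lambda(\Omega).$$

For noncritical orders, $r_+-\gamma\ge\min(r_-,2)$ and $\Omega\asymp\varepsilon^{-1/r_+}$. The right side is then $\lesssim\Lambda(\Omega)\asymp\Phi(\varepsilon)$. For critical orders, $\gamma\log\Omega\lesssim1$, and by (12) each of the three terms is $\lesssim\delta=\Phi(\varepsilon)$. ∎

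*Proof of the upper bound in Theorem 2:* Let $\|Mg-Mf\|\le\varepsilon$. Take $y=Mg$, $Y_j=G(j)$ and $X=gg^*$. Then $Q(X)=0$ and $\hat f=g$, so Theorem 4 applies. ∎

## APPENDIX IV: PROOF OF THE LOWER BOUNDS

*Planting and Reflecting a Root:* Let $f\in H$ satisfy $|f(t)|\lesssim(\tau-t)^s$ near $\tau$, where $s>-1/2$, and put $r=s+1/2$. For large $\Omega$ let $z_0=(1+\mathbf i)\Omega$, and define on $[0,\tau]$

$$g(t)=f(t)-F(z_0)\,\frac{e^{\mathbf i\bar z_0t}}{\int_0^\tau e^{2\Omega t'}dt'} .$$

Then $G(z_0)=0$, and

$$\|g-f\|\lesssim\sqrt\Omega\int_0^\tau|f(t)|e^{-\Omega(\tau-t)}dt\lesssim\Omega^{-r}. \tag{16}$$

Extend $g$ by zero, and for $t\geq0$ put

$$\tilde g(t)=g(t)-2\Omega\int_0^te^{\mathbf iz_0(t-t')}g(t')\,dt'.$$

For $t>\tau$ this equals $-2\Omega e^{\mathbf iz_0t}G(z_0)=0$, so $\tilde g\in H$. Its transform is $\tilde G=UG$, where

$$U(\omega)=\frac{\omega-\bar z_0}{\omega-z_0}=e^{\mathbf i\vartheta(\omega/\Omega)},\qquad\vartheta''(x)=\frac{4(x-1)}{(1+(x-1)^2)^2}.$$

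In particular $M\tilde g=Mg$. By Lemma 1 and the triangle inequality,

$$\|M\tilde g-Mf\|\le3\|g-f\|,\qquad\min\{d(f,\tilde g),\,d(g,\tilde g)\}\ge d(F,UF)-2\|g-f\|. \tag{17}$$

The phase $\vartheta$ satisfies the hypothesis of the following lemma.

**Lemma 5:** Let $U(\omega)=e^{\mathbf i\vartheta(\omega/\Omega)}$, where $\vartheta$ is real and smooth, and $1/4\le|\vartheta''|\le3$ on $[-1/2,1/2]$. Let $\Omega$ be large.

(a) If $F$ is nonzero at three integers, then $d(F,UF)\gtrsim\Omega^{-2}$. The constant depends only on these integers and on a lower bound for $|F|$ at them.

(b) If (5) holds, then $d(F,UF)\gtrsim\Lambda(\Omega)$.

*Proof:* Let $\chi(j)=e^{\mathbf i(\theta+\xi j)}$. If integers $n_i$ satisfy $\sum_in_i=\sum_in_ij_i=0$, then $\prod_i\chi(j_i)^{n_i}=1$. Hence

$$\Big|\exp\Big(\mathbf i\sum_in_i\vartheta(j_i/\Omega)\Big)-1\Big|\le\sum_i|n_i|\,|U(j_i)-\chi(j_i)|. \tag{18}$$

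For (a), let $j_1<j_2<j_3$ be the three integers, and take $(n_i)=(j_3-j_2,\ j_1-j_3,\ j_2-j_1)$. By the mean value theorem for divided differences, the sum in the exponent has modulus $\asymp\Omega^{-2}$. This proves (a).

For (b), take $(j_i)=(j,2j,3j)$ and $(n_i)=(1,-2,1)$, with $1\le j\le\Omega/6$. The left side of (18) is $\asymp(j/\Omega)^2$. By (5), $|F(j)|\asymp|F(2j)|\asymp|F(3j)|$. Multiply (18) by $|F(j)|$, square, and sum over $j$. The claim follows from (5) and (12). ∎

*Proof of Theorem 3:* Infinitely many $F(j)$ are nonzero, since a nonzero trigonometric polynomial cannot vanish on an interval. Take $\Omega=C\varepsilon^{-1/r}$ with $C$ large. Since $r>2$, we have $\varepsilon=o(\Omega^{-2})$. Part (a) now follows from (16), (17) and Lemma 5(a).

For part (b), replace the integrals in the definition of $g$ by $h\sum_k$. The estimate (16) remains valid as long as $h\Omega\le1$. Now $G$ is a polynomial in $e^{-\mathbf izh}$ that vanishes at $z=z_0$. Take

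$$U(\omega)=\frac{\sin(h(\omega-\bar z_0)/2)}{\sin(h(\omega-z_0)/2)}=\text{const}\cdot\frac{e^{-\mathbf i\omega h}-e^{-\mathbf i\bar z_0h}}{e^{-\mathbf i\omega h}-e^{-\mathbf iz_0h}} .$$

Then $|U|=1$ on $\mathbb R$, and $UG$ is the transform of a discrete pair supported in $[0,\tau]$.

As $h\Omega\to0$, the function $x\mapsto U(\Omega x)$ converges to its continuous counterpart on $[-1/2,1/2]$, together with its derivatives. So Lemma 5(a) applies when $h\Omega$ is below a small constant. This is ensured by $\varepsilon\ge Cn^{-r}$. The discrete transform of $f$ converges to $F$ at any three fixed integers, so the constants do not depend on $n$. Finally, taking $\varepsilon=Cn^{-r}$ in (17) gives $K_n\gtrsim n^{r-2}$. ∎

*Proof of the lower bound in Theorem 2, noncritical orders:* Time reversal preserves $\mathcal E_f$, so we may assume $r_1=r_+$. Take $\Omega=C\varepsilon^{-1/r_+}$ with $C$ large. By (16), (17) and Lemma 5(b),

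$$\mathcal E_f(\varepsilon)\ge c\Lambda(\Omega)-\varepsilon .$$

The competitor $(1+\varepsilon/\|Mf\|)f$ shows that also $\mathcal E_f(\varepsilon)\gtrsim\varepsilon$. Together these give $\mathcal E_f(\varepsilon)\gtrsim\Lambda(\Omega)\asymp\Phi(\varepsilon)$. ∎

*Proof of the lower bound in Theorem 2, critical orders:* Let $r=r_0=r_1\in\{1,2\}$. Here we spread the perturbation over many scales. With a small constant $c>0$, put

$$\Omega=\varepsilon^{-1/8},\qquad L=\log\Omega,\qquad\beta=c\,\varepsilon/\sqrt L .$$

The kernel $k(t)=\frac12\int_1^\Omega e^{-\lambda|t|}d\lambda$ has the transform

$$S(\omega)=\frac12\log\frac{\Omega^2+\omega^2}{1+\omega^2}.$$

Let $\phi(\omega)=\beta\omega^rS(\omega)$. Then $\sup|\phi|\lesssim\beta\Omega^r\le\varepsilon^{3/4}$. The function $\mathbf i\phi F$ is the transform of $v=\mathbf i^{1-r}\beta\,k*f^{(r)}$.

The derivative $f^{(r)}$, taken on $\mathbb R$, is an integrable function, and $|f^{(r)}(t)|\lesssim t^{-1/2}+(\tau-t)^{-1/2}$ on $(0,\tau)$. Hence, at distance $x>0$ from $[0,\tau]$,

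$$|v|\lesssim\beta\int_1^\Omega e^{-\lambda x}\lambda^{-1/2}d\lambda\lesssim\beta e^{-x/2}\min(\Omega,1/x)^{1/2}.$$

So the $2\pi$-periodization of the part of $v$ outside $[0,\tau]$ has $L^2$ norm $\lesssim\beta\sqrt L=c\varepsilon$. Put $g=f+v1_{[0,\tau]}\in H$. Since $e^{\mathbf i\phi}=1+\mathbf i\phi+O(\varepsilon^{3/2})$, for small $c$ and $\varepsilon$ we get

$$\|G-e^{\mathbf i\phi}F\|_{\ell^2}\le\varepsilon/3 .$$

By Lemma 1, $\|Mg-Mf\|\le\varepsilon$. It remains to show that $D=d(F,e^{\mathbf i\phi}F)\gtrsim\varepsilon L$.

We may assume that $D\le\varepsilon L$. Let $\theta,\xi\in[-\pi,\pi]$ attain the minimum that defines $D$. The terms $j=0$ and $j=1$ show that $|\theta|+|\xi|\lesssim\varepsilon L$. Thus both $\phi(j)$ and $\theta+\xi j$ are $o(1)$ for $1\le j\le\Omega$, and (5) gives

$$D^2\gtrsim\sum_{1\le j\le\Omega}\frac1j\,\big|\beta S(j)-(\theta+\xi j)j^{-r}\big|^2 .$$

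For $j\ge\Omega^{1/5}$ we have $(\theta+\xi j)j^{-r}=\xi_*+o(\beta)$, where $\xi_*=\xi$ if $r=1$, and $\xi_*=0$ if $r=2$. Also $S(j)=\log(\Omega/j)+O(1)$. Hence $S(j)\ge3L/5-O(1)$ on $[\Omega^{1/5},\Omega^{2/5}]$, whereas $S(j)\le2L/5+O(1)$ on $[\Omega^{3/5},\Omega^{4/5}]$.

It follows that $|\beta S(j)-\xi_*|\ge\beta L/20$ throughout one of these two ranges. On either range $\sum1/j\asymp L$. Therefore $D\gtrsim\beta L^{3/2}\asymp\varepsilon\log(1/\varepsilon)$. ∎

## APPENDIX V: PROOF OF COROLLARY 1

(a) By Theorem 2, there is $g\in H$ with $\|Mg-Mf\|\le\sigma/2$ and $d(f,g)\gtrsim\Phi(\sigma)$. Let $\eta$ denote the noise. By circular symmetry, the data of $f$ have the law of the entrywise modulus of $Mf+\eta$, and likewise for $g$. The Kullback–Leibler divergence between the two laws is therefore at most $\|Mg-Mf\|^2/\sigma^2\le1/4$.

By Pinsker's inequality, their total variation distance is less than $1/2$. So every test between $f$ and $g$ errs with probability at least $1/4$ under one of them. Apply this to the test that selects the pair closer to the estimate. Whenever that test errs, the estimation error is at least $d(f,g)/2$.

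(b) Let $N=\sigma^{-2/(2r_-+1)}$. By (5),

$$\|y-Mf\|^2\le\sum_{|j|\le N}|\eta_j|^2+O(N^{-2r_-}).$$

By the law of large numbers, this is $\lesssim\sigma^{4r_-/(2r_-+1)}$ with probability tending to one. Theorem 4 completes the proof. ∎
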